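# Bandits with Knapsacks under Drifting Consumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bandits with Knapsacks* (BwK), no algorithm has vanishing regret against the best fixed distribution of actions when the environment is adversarial. Fikioris and Tardos showed that one can still compete with any *throttled* distribution, which is scaled down in each round just enough to meet the per-round budget. This is the lemma behind their strongest guarantee for Approximately Stationary BwK. With $T$ rounds, $K$ actions, and a linear budget, their regret is $\tilde O(\sqrt{KT}+T^{2/3}(K\mathcal E)^{1/3})$, where $\mathcal E$ is the total drift of the distribution's expected consumptions.

We determine how far this bound can be improved. Up to logarithmic factors, the optimal regret is $\sqrt{KT}+T^{1/3}(K\mathcal E)^{2/3}$: the two exponents trade places. This is also polynomially below the $\sqrt{T\mathcal E}$ rate of tracking a slowly moving comparator, even though the rewards are arbitrary and the adversary is adaptive. We also find the optimal trade-off between the regret against steady distributions and against drifting ones, and show that it disappears with full information.

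## 1 Introduction

*Bandits with Knapsacks* (BwK), introduced by [BKS13], adds budgets to the Multi-Armed Bandit problem. Each action gives the player a reward and uses up some resources, and she must stop when a resource runs out. If the environment is i.i.d., she can learn to do as well as the best fixed distribution of actions. If it is adversarial, she can only secure a fraction of that reward [ISSS19, CCK22].

Fikioris and Tardos [FT23] study the environments in between, where expected rewards and consumptions vary by bounded factors. Their strongest guarantee goes through a benchmark that is natural in its own right. Fix a distribution of actions. In every round, play it with the largest probability that keeps its expected consumptions within the per-round budget, and otherwise do nothing. We call this *throttling* the distribution. In repeated auctions, it describes a bidder who keeps one bidding strategy and sits out more often when prices are high.

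Lemma 7.1 of [FT23] shows that restarting a Lagrangian algorithm competes with every throttled distribution whose expected consumptions have total drift at most $\mathcal E$. Nothing is assumed about the rewards. The regret grows as $T^{2/3}\mathcal E^{1/3}$. This is the optimal rate for bandits with drifting rewards [BGZ14], so it is a natural guess for the right answer here too. A second guess is $\sqrt{T\mathcal E}$, the optimal rate against comparators that move a total distance of $\mathcal E$. We show that the right answer is smaller than both.

**Overview of our results.** Let $\rho$ be the per-round budget, and suppose for now that $\rho\le 1/4$ is a constant and $K\ge3$. Our main result is that the minimax regret against throttled distributions is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+T^{1/3}(K\mathcal E)^{2/3}\Big\}\Big).\tag{1}$$
The number of resources enters only through logarithms. For fixed $K$, drift up to $T^{1/4}$ therefore costs nothing beyond the usual $\tilde O(\sqrt T)$.

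In Section 5 we prove the upper bound. For any $\Gamma\gtrsim\sqrt{KT}$, our algorithm has regret
$$\tilde O\big(\Gamma+T(K\mathcal E(A)/\Gamma)^2\big)\tag{2}$$
against all distributions $A$ at once, where $\mathcal E(A)$ is the drift of $A$ (Theorem 5.2). As in [FT23], the bound holds with high probability against an adaptive adversary, and individual actions may fluctuate arbitrarily. The square appears because the comparator's throttle is a function of a mean from which the player sees samples. To hurt her, the adversary must make her mispredict the throttle *and* correlate this error with her error in predicting the Lagrangian. Her loss is the product of the two errors.

In Section 6 we prove that neither (1) nor the curve (2) can be improved (Theorem 6.1). Our adversary makes each reward proportional to the player's own best estimate of the consumption. No strategy can then beat a fixed reward per unit of budget, while throttling beats it by Jensen's inequality. The exponents in (1) are also forced by a very simple instance: an oblivious adversary, full information, and one action whose reward is always $1$ (Theorem 6.2).

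In Section 7 we show that the trade-off (2) is caused by bandit feedback. With full information, one algorithm has regret $\tilde O(\sqrt T+T^{1/3}\mathcal E(A)^{2/3})$ against every $A$.

For small budgets, the drift term is $T^{1/3}(K\mathcal E/\rho^2)^{2/3}$. We show this is tight, including the power of $\rho$, whenever the consumptions are approximately stationary with a constant parameter. With full information it is tight, without the factor $K$, for all adversaries. In the remaining case our drift terms differ by at most $\rho^{-2/3}$. Our algorithms are not computationally efficient; their purpose is to show that the lower bounds are the true limit.

**Related work.** The closest work is [FT23], whose benchmark and drift measure we use unchanged. Comparing with a sequence that meets the budget in every round goes back to the pacing benchmark of [GLL+23] for auctions, which [SSF23] use in BwK with few distribution changes. [LJL22] bound the variation of both rewards and consumptions. [BLM+25, BLM+26] compete with classes of experts whose spending is nearly even.

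For bandits with soft constraints, [Sal26] obtains regret $\tilde O(\min\{\sqrt{TP},T^{2/3}V^{1/3}\})$ against per-round feasible sequences, where $P$ is their path length and $V$ is the variation of the rewards. This is optimal for that class. A throttled distribution has $P=O(\mathcal E/\rho)$, so bounds of this type stop at $\sqrt{T\mathcal E}$. [SKC+26] allow adversarial rewards and pay for the total distance of the expected constraints from one fixed vector. A single change halfway through the game makes that distance linear in $T$, while $\mathcal E\le1$.

The rate $T^{1/3}V^{2/3}$ is known for forecasting a sequence of total variation $V$ under squared loss, and for other curved losses [BW19, BW21]. Our rewards are linear, so those results do not apply directly.

We borrow several tools. The Lagrangian framework is that of [ISSS19, CCK22, FT23]. Our forecaster uses defensive forecasting [VTS05], and its analysis uses Maurey's sampling argument and chaining (see [GG15] for chaining in online learning). Responding to calibrated forecasts under constraints appears in [BLR25, FST26]. The negative regret term of the log-barrier is due to [ALNS17]. We obtain it from a bonus as in [FGMZ20] and use it for concentration as in [LLWZ20]. Among lower bounds, [BLM+25] also make all ways of spending look equally good, and [MZ21] prove trade-offs for model selection against adaptive adversaries.

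## 2 Bandits with Knapsacks

We follow the notation of [FT23]. There are $T\ge2$ rounds, $K\ge2$ actions, and $d$ resources. Each resource has budget $B=\rho T\ge1$, with $\rho\le1$. In round $t$, action $a$ has reward $R_t(a)\in[0,1]$ and consumption vector $C_t(a)\in[0,1]^d$. One of the $K$ actions is the *null action*, for which both are zero.

The history $\mathcal H_{t-1}$ lists the earlier actions, rewards, and consumptions. An *adaptive* adversary picks the distribution of $(R_t,C_t)$ as a function of $\mathcal H_{t-1}$, and an *oblivious* one ignores $\mathcal H_{t-1}$. Given the history, this draw is independent of the player's coins. We write $r_t(a)$ and $c_t(a)$ for the expectations given $\mathcal H_{t-1}$. Functions of actions extend linearly to distributions $A\in\Delta([K])$; for example, $c_t(A)=\mathbb E_{a\sim A}[c_t(a)]$.

The player picks $A_t$ and then sees $R_t(A_t)$ and $C_t(A_t)$. With *full information* she sees the outcomes of all actions. If she exceeds a budget, she forfeits the reward of that round and plays the null action from then on. Her total reward is $\mathtt{REW}$.

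For a failure probability $\delta\in(0,1)$ we let $\Lambda=\ln(KdT/(\rho\delta))$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\Lambda$.

## 3 Bandits with Knapsacks with Drifting Consumptions

In this section, we recall the two ways in which [FT23] measure how much the environment changes.

**Definition 3.1.** The *drift* of a distribution $A$ is $\mathcal E(A)=\sum_{t<T}\|c_{t+1}(A)-c_t(A)\|_\infty$. An adversary is *$(\sigma_{\mathtt r},\sigma_{\mathtt c})$-stationary* if, along every history, $r_t(a)\ge\sigma_{\mathtt r}r_s(a)$ and $c_{t,i}(a)\ge\sigma_{\mathtt c}c_{s,i}(a)$ for all rounds $s,t$, actions $a$, and resources $i$. We write $\sigma=\max\{\rho,\sigma_{\mathtt c}\}$.

**Remark 3.2.** Every adversary is $(0,0)$-stationary, so our guarantees hold for all adversaries with $\sigma=\rho$. Stationarity only improves the dependence on $\rho$.

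## 4 Benchmark and Algorithm

In this section, we define the throttled benchmark and the algorithm that competes with it.

**Benchmark.** The *level* of $A$ in round $t$ is $\ell_t(A)=\max\{\rho,\|c_t(A)\|_\infty\}$, and its *throttle* is $\theta_t(A)=\rho/\ell_t(A)$. Note that $\min_t\ell_t(A)\ge\sigma\max_t\ell_t(A)$. The benchmark of [FT23, Lemma 7.1] and the regret against it are
$$\mathtt{THR}(A)=\sum_{t=1}^T\theta_t(A)\,r_t(A),\qquad \mathtt{Reg}(A)=\mathtt{THR}(A)-\mathtt{REW}.$$

**Pricing the resources.** We run Hedge [FS97] on the experts $\{0\}\cup[d]$. Expert $0$ always gains $0$, and expert $i$ gains $C_{t,i}(A_t)-\rho$. With $n$ experts and gains in $[-1,1]$, Hedge has regret $O(\sqrt{T\ln n})$ on every prefix of the rounds. Let $\mu_t$ be its vector of weights on $[d]$, and define
$$Z_t(a)=(\rho R_t(a),C_t(a))\in\mathcal Z:=[0,\rho]\times[0,1]^d,\qquad\gamma_t=(1,-\mu_t).$$
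The Lagrangian *gain* of $a$ is $G_t(a)=\langle\gamma_t,Z_t(a)\rangle\in[-1,1]$. We write $z_t(a)=(\rho r_t(a),c_t(a))$ and $g_t(a)=\langle\gamma_t,z_t(a)\rangle$.

**Selecting an action.** A *range* is a pair $\nu=(u,v)$ with $u\le v$, both in $\{2^j\rho:0\le j\le\lceil\log_2(1/\rho)\rceil\}$. It is a guess of the smallest and largest level of the comparator. An *option* is a pair $b=(a,\nu)$. There are $N=O(K\Lambda^2)$ options.

We draw an option $b_t\sim p_t$, where $p_1$ is uniform. Let $P_0(b)=N$ and $P_t(b)=\max_{s\le t}1/p_s(b)$. For a parameter $\beta>0$, we update
$$f_t(b)=\frac{\mathbb 1[b_t=b]\,G_t(A_t)}{p_t(b)}+\frac\beta4\big(P_t(b)-P_{t-1}(b)\big),\qquad p_{t+1}=\arg\max_{p\in\mathcal P}\ \langle p,f_t\rangle-\beta\,\mathrm{Br}(p,p_t).\tag{3}$$
Here $\mathcal P$ is the set of distributions with all entries at least $1/(NT)$, and $\mathrm{Br}(p,p')=\sum_b\big(\frac{p(b)}{p'(b)}-1-\ln\frac{p(b)}{p'(b)}\big)$.

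**Throttling it.** Each range $\nu=(u,v)$ has its own forecast $\hat z_t\in\mathcal Z^K$; we omit $\nu$ when it is clear. Let $W(x)$ equal $\rho/v$ for $x\le0$, equal $\rho/u$ for $x\ge1/T$, and be linear in between. If option $(a,\nu)$ is drawn, we play $a$ with probability $w_t(a,\nu)=W(\hat g_t(a))$, where $\hat g_t(a)=\langle\gamma_t,\hat z_t(a)\rangle$. This is almost a best response to the forecast:
$$\big(\theta-w_t(a,\nu)\big)\,\hat g_t(a)\le1/T\qquad\text{for all }\theta\in[\rho/v,\rho/u].\tag{4}$$

> **Algorithm 1.** Input: $\Gamma>0$. Set $\beta=\rho\Gamma/K$. In each round $t$, as long as every resource has at least one unit left:
>
> 1. Get $\mu_t$ from Hedge and compute the forecast of every range by (5) below.
> 2. Draw $b_t=(a_t,\nu_t)\sim p_t$ and an independent uniform $U_t\in[0,1]$.
> 3. Play $a_t$ if $U_t\le w_t(b_t)$, and the null action otherwise.
> 4. Update Hedge, $p_t$, and the capitals defined below.
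>
> Afterwards play the null action.

We let $\tau$ be the last round in which steps 1–4 are run. The algorithm never exceeds a budget.

**Forecasting.** Fix a range $(u,v)$. The forecasts are chosen to pass a finite family of *tests*. A test $\psi$ specifies, in each round, a vector $\psi_t(\hat z)\in\mathbb R^{1+d}$ that is continuous in the candidate forecast $\hat z$. We use three ingredients.

- $\mathcal D_k$ is the set of empirical distributions of $k$ actions, for $k\le T$ a power of two. For a distribution $D$, let $L(D)=\max\{u,\|\hat c(D)\|_\infty\}$, where $\hat c$ is the consumption part of $\hat z$.
- A *path* consists of a mesh $h\in\{\rho/n:n\in[T]\}$ and a sequence $(m_t,i_t)_{t\le T}$ with $m_t\in\{u,u+h,\dots\}\cap[0,2]$ and $i_t\in[d]$. We let $S$ be the number of times the sequence changes.
- $\pi_h(c)\in\Delta([d])$ has entries proportional to $(c_i-\|c\|_\infty+h)^+$. It is continuous in $c\in[0,1]^d$, and $\langle\pi_h(c),c\rangle\ge\|c\|_\infty-h$.

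| Type | $\psi_t(\hat z)$ | One test for every | Size |
|---|---|---|---|
| (a) | $-\frac u\rho W(\langle\gamma_t,\hat z(a)\rangle)\,\gamma_t$ | $a\in[K]$ | $1$ |
| (b) | $\frac u{L(D)}\gamma_t$ | $D\in\mathcal D_1$ | $1$ |
| (c) | $\big(\frac u{L(D)}-\frac u{L(D')}\big)\gamma_t$ | $D\in\mathcal D_k$, $D'\in\mathcal D_{k/2}$ | $k$ |
| (d) | $\big(\frac u{m_t}-\frac u{L(D)}\big)\gamma_t$ | $D\in\mathcal D_k$ and path | $k+S$ |
| (e) | $\Big(0,\ \frac{(m_t-L(D))^+e_{i_t}-(L(D)-m_t)^+\pi_h(\hat c(D))}{m_t+L(D)}\Big)$ | $D\in\mathcal D_k$ and path | $k+S$ |

Here $e_i$ is the $i$-th unit vector. All tests satisfy $\|\psi_t\|_1\le2$.

A *bettor* is a triple $\xi=(\psi,a,\eta)$ of a test, an action, and a power of two $\eta\in[\rho/(128NT^2),1]$. There are at most $K^k$ distributions in $\mathcal D_k$ and at most $(3T^2d/\rho)^{S+1}$ paths with $S$ changes. So there are $e^{O(\Lambda s)}$ bettors whose test has size $s$. We divide one unit of capital among the sizes in proportion to $2^{-s}$, and evenly within each size. The initial capitals then satisfy $\ln(1/V_{0,\xi})=O(\Lambda\,\mathrm{size}(\psi))$.

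Let $O_t(a)=\mathbb 1[b_t=(a,\nu),\,U_t\le\rho/v]$. This event has probability $q_t(a)=p_t(a,\nu)\rho/v\ge\rho/(2NT)$, and when it occurs the player sees $Z_t(a)$. Capitals evolve by $V_{t,\xi}=V_{t-1,\xi}(1+X_{t,\xi})$, where
$$X_{t,\xi}=\eta\,\mathbb 1[4\eta\le q_t(a)]\,\frac{O_t(a)}{q_t(a)}\,\big\langle\psi_t(\hat z_t),Z_t(a)-\hat z_t(a)\big\rangle\in[-\tfrac12,\tfrac12].$$
Let $F_t(\hat z)(a)=\sum_{\psi,\eta}V_{t-1,(\psi,a,\eta)}\,\eta\,\mathbb 1[4\eta\le q_t(a)]\,\psi_t(\hat z)$ be the total bet on action $a$. The forecast is a point $\hat z_t$, say the lexicographically first, such that
$$\langle F_t(\hat z_t),z-\hat z_t\rangle\le0\qquad\text{for all }z\in\mathcal Z^K.\tag{5}$$
These points are the fixed points of the continuous map that projects $\hat z+F_t(\hat z)$ onto $\mathcal Z^K$. One exists by Brouwer's theorem.

## 5 Guarantees of Algorithm 1 under Drifting Consumptions

In this section, we bound the regret of Algorithm 1. We begin with a lemma that compares our throttles with those of any distribution. Let $M(a)=\max_{t\le\tau}1/q_t(a)$, which measures how poorly action $a$ was explored in the given range.

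**Lemma 5.1.** There is an absolute constant $\kappa_1$ such that the following holds with probability at least $1-\delta/2$. For every range $\nu=(u,v)$, every $A$ with $u\le\ell_t(A)\le v$ for all $t$, and every $k\in\{1,2,4,\dots\}$ with $\mathcal E(A)/\rho\le k\le T$,
$$\sum_{t\le\tau}\mathbb E_{a\sim A}\Big[\big(\theta_t(A)-w_t(a,\nu)\big)g_t(a)\Big]\le\kappa_1\left(\frac{\Lambda^2T}k+\frac{T\,\mathcal E(A)^2}{\rho k^2}+\frac\rho u\Lambda^2k\,M(A)\right).$$

*Proof sketch.* We round the levels of $A$ to a path with mesh $h\approx\mathcal E(A)/k$ and about $k$ changes. The rounding is random and leaves the throttle unbiased, which removes the error linear in $h$. Test (e) shows that the forecast levels follow the path, with squared error of order $Th^2+kM(A)$, ignoring $\rho$ and $\Lambda$. This squared error is also the variance of test (d), so we pay it once instead of paying $\sqrt{Tk}$. Tests (b) and (c) approximate $A$ by larger and larger samples, which avoids a union bound over a net of $\Delta([K])$. The full proof is in Appendix A. ∎

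The last term of the lemma is large only if the actions of $A$ were neglected. In that case the bonus in (3) produces negative regret of the same order. Cancelling the two gives our upper bound, which is also proved in Appendix A.

**Theorem 5.2.** Let $\Gamma\ge\rho^{-1}\sqrt{KT/\sigma}$. Against any adaptive $(\sigma_{\mathtt r},\sigma_{\mathtt c})$-stationary adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathtt{Reg}(A)\le O(\Lambda^4)\left(\Gamma+T\Big(\frac{K\,\mathcal E(A)}{\rho^2\sigma\,\Gamma}\Big)^2\right)\qquad\text{for all }A\in\Delta([K]).$$
In particular, for $\Gamma=\rho^{-1}\sqrt{KT/\sigma}+T^{1/3}\big(K\mathcal E/(\rho^2\sigma)\big)^{2/3}$, the regret is $O(\Lambda^4\Gamma)$ against every $A$ with $\mathcal E(A)\le\mathcal E$.

**Remark 5.3.** Let $A^*$ be the best fixed distribution, played until its expected consumption exhausts a budget, and let $\mathtt{OPT_{FD}}$ be its reward. The proof of [FT23, Theorem 7.2] shows that $\mathtt{THR}(A^*)\ge\alpha_\rho\,\mathtt{OPT_{FD}}$, where
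$$\alpha_\rho=\min_{x\in[\rho,1]}\Big(\max\big\{\rho,\,x\sigma_{\mathtt c},\,\tfrac{\sigma_{\mathtt r}x}{d+x}\big\}+\sigma_{\mathtt r}(1-x)\max\big\{\tfrac\rho x,\,\sigma_{\mathtt c}\big\}\Big).$$
So Algorithm 1 earns this fraction of $\mathtt{OPT_{FD}}$, with the additive term of Theorem 5.2. The lower bounds of the next section concern $\mathtt{THR}$ itself, not this fraction.

## 6 Impossibility results for Drifting Consumptions

In this section, we show that Theorem 5.2 cannot be improved. Let $\mathcal C(\mathcal E)$ be the class of adaptive $(\frac13,\frac13)$-stationary adversaries with one resource such that, on every history, *all* distributions have drift at most $\mathcal E$. Call an action *steady* if its reward and consumption are constants.

**Theorem 6.1.** There is an absolute constant $\kappa_0>0$ such that the following holds for all $\rho\le1/4$, $K\ge3$, $\mathcal E>0$, and every algorithm with bandit feedback.

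(i) For some adversary in $\mathcal C(\mathcal E)$ and some action $a$,
$$\mathbb E[\mathtt{Reg}(a)]\ge\kappa_0\min\Big\{T,\ T^{1/3}\Big(\frac{K\mathcal E}{\rho^2}\Big)^{2/3}\Big\}-\frac1\rho.$$

(ii) Let $\Gamma\ge1/\rho$. Suppose the algorithm has expected regret at most $\Gamma$ against every steady action, for every adversary in $\mathcal C(\mathcal E)$. Then for some adversary in $\mathcal C(\mathcal E)$ and some action $a$,
$$\mathbb E[\mathtt{Reg}(a)]\ge\kappa_0\,T\min\Big\{1,\ \frac{K\mathcal E}{\rho^2\Gamma}\Big\}^2-\frac1\rho.$$

When all consumptions are zero, BwK is the usual bandit problem, where i.i.d. rewards force regret $\Omega(\min\{T,\sqrt{KT}\})$ [ACFS02]. Together with part (i) and Theorem 5.2 for $\delta=1/T$, this proves (1). Part (ii) shows that (2) is optimal. For example, when $K$ and $\rho$ are constants, regret $\tilde O(\sqrt T)$ against steady actions forces regret $\tilde\Omega(\min\{T,\mathcal E^2\})$ against drifting ones.

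In our construction, a hidden sign moves the expected consumption of each action by a factor $1\pm\varepsilon$. The sign is redrawn whenever the player has learned something substantial about it. The adversary thus spends an action's drift only while the player explores that action, and she cannot explore all of them enough. This is the source of the factor $K$.

Without the factor $K$, an oblivious adversary suffices.

**Theorem 6.2.** Let $\rho\le1/4$ and $0<\varepsilon\le1/8$. Let there be one resource and one non-null action $a$, with reward always $1$ and independent Bernoulli consumptions. For every algorithm with full information, there is a fixed sequence of means $c_t(a)\in\{\rho,(1+\varepsilon)\rho\}$ such that
$$\mathcal E(a)\le4\rho^2\varepsilon^3T\log_2(8/\varepsilon)\qquad\text{and}\qquad\mathbb E[\mathtt{Reg}(a)]\ge\frac{\varepsilon^2T}{20}-\frac1\rho.$$
Hence drift $\mathcal E\in[\rho^2,\rho^2T]$ forces regret $\Omega\big(T^{1/3}(\mathcal E/(\rho^2\log T))^{2/3}\big)-1/\rho$.

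Both proofs are in Appendix B.

**Remark 6.3.** The general bound of [FT23, Lemma 7.1], optimized over the restart period, has drift term $\tilde O(Tx)$ with $x=(K\mathcal E/(\rho^3T))^{1/3}$. Ours is $\tilde O(Tx^2)$ even when $\sigma=\rho$. The simplified expression $O(T^{2/3}\mathcal E^{1/3}\rho^{-1/3}\log(T/\delta))$ in that lemma should be read for constant $\rho$: at $\mathcal E=\rho^2T$ and $\rho=T^{-1/10}$ it would contradict Theorem 6.1.

## 7 Improved guarantee for full information

In this section, we show that with full information the algorithm needs no tuning. *Algorithm 2* is Algorithm 1 with three changes. There is a single range, $(\rho,1)$. The forecaster uses $O_t(a)=q_t(a)=1$. The distribution $p_t$ comes from Hedge on the gains $w_t(a)G_t(a)$.

**Theorem 7.1.** Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathtt{Reg}(A)\le O(\Lambda^2)\left(\frac{\sqrt T}\rho+T^{1/3}\Big(\frac{\mathcal E(A)}{\rho^2}\Big)^{2/3}\right)\qquad\text{for all }A\in\Delta([K]).$$

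By Theorem 6.2, the drift term is optimal in $T$, $\mathcal E(A)$, and $\rho$, up to logarithmic factors. By Theorem 6.1(ii), no such guarantee is possible with bandit feedback, even with three actions. The proof, in Appendix C, uses that now $M(A)=1$, so the value of $k$ in Lemma 5.1 can be chosen separately for each $A$.

## A Deferred proofs of Section 5

In this section, sums over $t$ run up to $\tau$, and all processes are frozen after round $\tau$. The expectation $\mathbb E_t$ conditions on everything before round $t$. We abbreviate $\psi_t=\psi_t(\hat z_t)$ and write $|\psi_t|$ for its entrywise absolute value. We use Ville's inequality: a non-negative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

We first show that the forecasts pass every test.

**Lemma A.1.** With probability at least $1-\delta/2$, for every range, test $\psi$, action $a$, and $\alpha\in[1/(8T),1]$,
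$$\sum_t\langle\psi_t,z_t(a)-\hat z_t(a)\rangle\le\alpha\sum_t\|\psi_t\|_1\big\langle|\psi_t|,z_t(a)+\hat z_t(a)\big\rangle+O\Big(\frac{\Lambda\,\mathrm{size}(\psi)\,M(a)}\alpha\Big).$$

*Proof.* Fix a range and let $\delta'=\delta/(4N)$. Given the past, $O_t(a)$ has mean $q_t(a)$ and is independent of $Z_t$. So by (5),
$$\mathbb E_t\sum_\xi(V_{t,\xi}-V_{t-1,\xi})=\langle F_t(\hat z_t),z_t-\hat z_t\rangle\le0,$$
and the total capital is a supermartingale. The process
$$\sum_\xi V_{0,\xi}\prod_{s\le t}\frac{(1+X_{s,\xi})^{-1}}{\mathbb E_s[(1+X_{s,\xi})^{-1}]}$$
is a martingale. With probability at least $1-2\delta'$, neither process ever exceeds $1/\delta'$. In that case, multiplying their $\xi$-th terms gives
$$-\sum_t\ln\mathbb E_t[(1+X_{t,\xi})^{-1}]\le2\ln\frac1{V_{0,\xi}\,\delta'}=O(\Lambda\,\mathrm{size}(\psi)).$$
We have $-\ln y\ge1-y$, and $1-(1+x)^{-1}\ge x-2x^2$ for $x\ge-1/2$. So the left side is at least $\sum_t\mathbb E_t[X_{t,\xi}-2X_{t,\xi}^2]$.

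Take the bettor $(\psi,a,\eta)$ with $\alpha/(8M(a))<\eta\le\alpha/(4M(a))$. It exists because $1\le M(a)\le2NT/\rho$, and it has $4\eta\le q_t(a)$ for all $t\le\tau$. Thus $\mathbb E_tX_{t,\xi}=\eta\langle\psi_t,z_t(a)-\hat z_t(a)\rangle$. By Cauchy–Schwarz and $(x-y)^2\le x+y$ on $[0,1]$,
$$\mathbb E_tX_{t,\xi}^2\le\eta^2M(a)\,\|\psi_t\|_1\big\langle|\psi_t|,z_t(a)+\hat z_t(a)\big\rangle.$$
Dividing by $\eta$ and taking a union bound over the ranges proves the lemma. ∎

*Proof of Lemma 5.1.* Fix a play of the game on which Lemma A.1 holds, and then fix $\nu$, $A$, and $k=2^J$. Lemma A.1 covers all tests at once, so we may choose tests that depend on the whole play. Write $\ell_t=\ell_t(A)$, $\mathcal E=\mathcal E(A)$, and $M=M(A)$. Let $L_t$ be $L$ evaluated at $\hat z_t$, and let $\hat\ell_t=L_t(A)$. Set
$$Q_0=\Lambda\Big(\frac Tk+kM\Big),\qquad Q=Q_0+\frac{T\mathcal E^2}{\rho k^2},\qquad H(x,x')=\sum_t\big(\sqrt{x_t}-\sqrt{x'_t}\big)^2.$$
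We have $\|z_t(A)\|_\infty\le\ell_t$ and $\|\hat z_t(A)\|_\infty\le\hat\ell_t$. So averaging Lemma A.1 over $a\sim A$ gives
$$\sum_t\langle\psi_t,z_t(A)-\hat z_t(A)\rangle\le\alpha\sum_t\|\psi_t\|_1^2(\ell_t+\hat\ell_t)+O\Big(\frac{\Lambda\,\mathrm{size}(\psi)\,M}\alpha\Big).\tag{6}$$

*Step 1: sampling $A$.* Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $x$. The binary relative entropy satisfies $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$. So the Chernoff–Hoeffding bound gives $\mathbb P[(\sqrt{\bar X}-\sqrt x)^2\ge s]\le2e^{-ns}$. The maximum of $d$ such squares therefore has mean at most $(1+\ln2d)/n\le2\Lambda/n$.

Apply this to $2^j$ samples from $A$ and sum over the rounds. For each $0\le j\le J$, we get some $D_j\in\mathcal D_{2^j}$ such that
$$\sum_t\zeta_{t,j}^2\le\frac{2\Lambda T}{2^j},\qquad\text{where }\zeta_{t,j}=\max_i\Big|\sqrt{\hat c_{t,i}(D_j)}-\sqrt{\hat c_{t,i}(A)}\Big|.$$
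Let $y^j_t=L_t(D_j)$. Then $\big|(y^j_t)^{1/2}-\hat\ell_t^{1/2}\big|\le\zeta_{t,j}$, and so
$$H(y^j,\hat\ell)\le2\Lambda T/2^j.\tag{7}$$

*Step 2: rounding the levels.* Let $h=\rho/\min\{T,\lfloor\rho k/\mathcal E\rfloor\}$, read as $\rho/T$ if $\mathcal E=0$. Then $\mathcal E/k\le h\le\rho$ and $h\le\max\{\rho/T,2\mathcal E/k\}$, so $Th^2/\rho=O(Q)$.

In each cell $(x,x+h)$ of the grid $u,u+h,\dots$, draw a threshold with density proportional to $1/y^2$. Let $m_t$ be $u$ plus $h$ times the number of thresholds below $\ell_t$. For the rest of the proof, $\mathbb E$ is over these thresholds only.

If $\ell_t\in[x,x+h]$, then $m_t=x+h$ with probability $\frac{1/x-1/\ell_t}{1/x-1/(x+h)}$, and otherwise $m_t=x$. Hence
$$|m_t-\ell_t|\le h,\qquad\mathbb E[1/m_t]=1/\ell_t.\tag{8}$$
The density of a threshold is at most $(x+h)/(xh)\le2/h$. So $m_t$ changes at most $2\mathcal E/h\le2k$ times in expectation.

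Let $i_1$ be a largest coordinate of $c_1(A)$. Keep this index as long as $c_{t,i_t}(A)\ge\|c_t(A)\|_\infty-h$, and otherwise reset it to a largest coordinate. The drift between consecutive resets exceeds $h/2$, so there are at most $2k$ resets. Thus $(m_t,i_t)$ is a path with $\mathbb E[S]\le4k$.

*Step 3: the forecast levels are accurate.* Let $\psi$ be the test of type (e) for $D_J$ and this path. Write $y_t=y^J_t$, $\zeta_t=\zeta_{t,J}$, and
$$s_t=\|\psi_t\|_1=\frac{|m_t-y_t|}{m_t+y_t}\le1,\qquad\Delta_t=s_t^2(m_t+y_t)=s_t|m_t-y_t|.$$
We claim that $\langle\psi_t,z_t(A)-\hat z_t(D_J)\rangle\ge s_t(|m_t-y_t|-2h)$. This is trivial if $m_t=y_t$, and otherwise there are two cases.

- If $m_t>y_t$, then $m_t>u$, so $\ell_t>u\ge\rho$ and $\ell_t=\|c_t(A)\|_\infty$. Thus $c_{t,i_t}(A)\ge m_t-2h$, while $\hat c_{t,i_t}(D_J)\le y_t$.
- If $m_t<y_t$, then $y_t=\|\hat c_t(D_J)\|_\infty$. For $\pi=\pi_h(\hat c_t(D_J))$ we have $\langle\pi,\hat c_t(D_J)\rangle\ge y_t-h$, while $\langle\pi,c_t(A)\rangle\le m_t+h$.

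By the definition of $\zeta_t$, we also have $\|\hat c_t(A)-\hat c_t(D_J)\|_\infty\le2\zeta_t\sqrt{y_t}+\zeta_t^2$. Since $s_t\sqrt\rho\le s_t\sqrt{y_t}\le\sqrt{\Delta_t}$,
$$\langle\psi_t,z_t(A)-\hat z_t(A)\rangle\ge\Delta_t-2\sqrt{\Delta_t}\Big(\frac h{\sqrt\rho}+\zeta_t\Big)-\zeta_t^2\ge\frac{\Delta_t}2-\frac{4h^2}\rho-5\zeta_t^2.$$
On the other hand, $\ell_t\le2m_t$ and $\hat\ell_t\le2y_t+2\zeta_t^2$, so $s_t^2(\ell_t+\hat\ell_t)\le2\Delta_t+2\zeta_t^2$. Now (6) with $\alpha=1/8$ yields
$$\frac14\sum_t\Delta_t\le\frac{4Th^2}\rho+6\sum_t\zeta_t^2+O\big(\Lambda(k+S)M\big).$$
The right side has expectation $O(Q)$. We have $H(m,y^J)\le\sum_t\Delta_t$ and $H(\ell,m)\le Th^2/\rho$. With (7) and the triangle inequality for $\sqrt H$, this gives
$$\mathbb E\big[H(m,y^J)+H(m,\ell)+H(m,\hat\ell)\big]=O(Q),\qquad H(\ell,\hat\ell)=O(Q).\tag{9}$$

*Step 4: chaining.* Suppose $\psi_t=(u/x_t-u/x'_t)\gamma_t$ with $x_t,x'_t\ge u$. Then $\|\psi_t\|_1\le2|x_t-x'_t|/\max\{x_t,x'_t\}\le2$, and so $\|\psi_t\|_1^2\,x_t\le16(\sqrt{x_t}-\sqrt{x'_t})^2$. Also $\ell_t\le2x_t+2(\sqrt{\ell_t}-\sqrt{x_t})^2$, and likewise for $\hat\ell_t$. Therefore
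$$\sum_t\|\psi_t\|_1^2(\ell_t+\hat\ell_t)=O\big(H(x,x')+H(x,\ell)+H(x,\hat\ell)\big).\tag{10}$$
Now decompose
$$\frac u{m_t}-\frac u\rho w_t(a)=-\frac u\rho w_t(a)+\frac u{y_t^0}+\sum_{j=1}^J\Big(\frac u{y^j_t}-\frac u{y^{j-1}_t}\Big)+\Big(\frac u{m_t}-\frac u{y^J_t}\Big).$$
Multiply by $g_t(a)-\hat g_t(a)$, sum over $t$, and average over $a\sim A$. Each term on the right corresponds to a test.

- The first contributes $O(Q_0)$. This follows from Lemma A.1 with $\alpha=1/k$, applied to each action and its own test of type (a).
- The second contributes $O(Q_0)$, by (6) for type (b) with $\alpha=1/k$.
- The $j$-th term of the sum is of type (c). By (7) and (9), the bound (10) is $O(\Lambda T/2^j+Q)$. So (6) with $\alpha=2^j/k$ gives $O(Q_0+2^jQ/k)$. Over all $j$ this is $O(\Lambda Q_0+Q)$.
- The last is of type (d). By (6) with $\alpha=1$, (9), and (10), its expected contribution is $O(Q)$.

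By (8), the left side of the decomposition has expectation $\frac u\rho(\theta_t(A)-w_t(a))$. Hence
$$\sum_t\mathbb E_{a\sim A}\big[(\theta_t(A)-w_t(a))(g_t(a)-\hat g_t(a))\big]\le\frac\rho u\,O(\Lambda Q_0+Q).$$
By (4), replacing $g_t-\hat g_t$ with $g_t$ adds at most $1$. Since $\rho\le u$ and $k\le T$, the lemma follows. ∎

Two more lemmas handle the selection of options and the prices. Both adapt known arguments, the first from [ALNS17, FGMZ20, LLWZ20] and the second from [FT23, Lemma 5.1].

**Lemma A.2.** There is an absolute constant $\kappa_2$ such that, if $\kappa_2\Lambda\le\beta\le T$, then with probability at least $1-\delta/2$ every option $b=(a,\nu)$ satisfies
$$\sum_t\big(w_t(b)g_t(a)-G_t(A_t)\big)\le O\Big(\Lambda N\beta+\frac{\Lambda T}\beta\Big)-\frac\beta{16}P_\tau(b).$$

*Proof.* Write $f_t=Y_t+Y'_t$ for the two terms in (3). Then $\langle p_t,Y_t\rangle=G_t(A_t)$, $\mathbb E_tY_t(b)=w_t(b)g_t(a)$, and $\mathbb E_tY_t(b)^2\le1/p_t(b)$. The bonus is non-zero only when $P_t(b)=1/p_t(b)$, so
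$$0\le p_t(b)Y'_t(b)=\frac\beta4\Big(1-\frac{P_{t-1}(b)}{P_t(b)}\Big)\le\frac\beta4\min\Big\{1,\ln\frac{P_t(b)}{P_{t-1}(b)}\Big\}.$$
These logarithms sum to at most $\ln T$ for each $b$. For $\beta\ge4$ we also get $|p_t(b)f_t(b)|\le\beta/2$.

For any $p\in\mathcal P$, the optimality of $p_{t+1}$ gives
$$\langle p-p_t,f_t\rangle\le\beta\,\mathrm{Br}(p,p_t)-\beta\,\mathrm{Br}(p,p_{t+1})+\langle p_{t+1}-p_t,f_t\rangle-\beta\,\mathrm{Br}(p_{t+1},p_t).$$
For $|x|\le1/2$ we have $\sup_{y>0}\{(y-1)x-(y-1-\ln y)\}=-x-\ln(1-x)\le x^2$. So the last two terms add up to at most $\beta^{-1}\sum_bp_t(b)^2f_t(b)^2$. Summing over $t$ and using $\mathrm{Br}(p,p_1)\le N\ln T$,
$$\sum_t\langle p,f_t\rangle\le\sum_tG_t(A_t)+O(\beta N\ln T+T/\beta).\tag{11}$$

Next, fix $b$ and a power of two $\eta\in[1/(NT^2),1]$, and let $X_t=\eta\,\mathbb 1[\eta\le p_t(b)]\,Y_t(b)\in[-1,1]$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the process $\exp\sum_{s\le t}(\mathbb E_sX_s-X_s-\mathbb E_sX_s^2)$ is a supermartingale. Apply Ville's inequality and a union bound. With probability at least $1-\delta/2$, for all $b$ and all such $\eta\le1/P_\tau(b)$,
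$$\sum_t\big(\mathbb E_tY_t(b)-Y_t(b)\big)\le\eta TP_\tau(b)+\Lambda'/\eta,$$
where $1\le\Lambda'=O(\Lambda)$. Choose $\kappa_2$ so that $\beta\ge16\Lambda'$, and take the $\eta$ with $8\Lambda'\le\eta\beta P_\tau(b)<16\Lambda'$. The right side is then at most $16\Lambda'T/\beta+\beta P_\tau(b)/8$. Since $\sum_tY'_t(b)=\frac\beta4(P_\tau(b)-N)$, every option satisfies
$$\sum_tf_t(b)\ge\sum_tw_t(b)g_t(a)+\frac\beta8P_\tau(b)-O(N\beta+\Lambda T/\beta).$$
Insert this into (11), for the $p$ that puts mass $1-1/T\ge1/2$ on $b$ and spreads the rest uniformly. The uniform part changes the total gain by at most $2$, which proves the lemma. ∎

**Lemma A.3.** For every $A$, $\ \rho\,\mathtt{Reg}(A)\le\sum_t\big(\theta_t(A)g_t(A)-G_t(A_t)\big)+O(\sqrt{T\Lambda})$.

*Proof.* Since $\theta_t(A)c_{t,i}(A)\le\rho$ for every $i$,
$$\theta_t(A)g_t(A)-G_t(A_t)\ge\rho\big(\theta_t(A)r_t(A)-R_t(A_t)\big)+\sum_i\mu_{t,i}\big(C_{t,i}(A_t)-\rho\big).$$
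The last term is the gain of Hedge. Some expert has total gain at least $\rho(T-\tau)-1$: expert $0$ if $\tau=T$, and otherwise a resource with less than one unit left. So Hedge gains at least $\rho(T-\tau)-O(\sqrt{T\Lambda})$. The lemma follows because the rounds after $\tau$ add at most $T-\tau$ to $\mathtt{THR}(A)$. ∎

*Proof of Theorem 5.2.* We may assume $64\kappa_1\ge\kappa_2$ and $\kappa_1\ge1$. In terms of $\beta=\rho\Gamma/K$, the assumption on $\Gamma$ says that $\Gamma\ge T/(\rho\sigma\beta)$. The second term of the claimed bound is $T(\mathcal E(A)/(\rho\sigma\beta))^2$.

Let $x=\sigma\beta/(64\kappa_1\Lambda^2)$. If $\beta>T$ or $x<1$, then $\Lambda^4\Gamma=\Omega(T)$ and there is nothing to prove. Otherwise Lemma A.2 applies, and we work on the event where it and Lemma 5.1 both hold. Let $k$ be the power of two in $(x/2,x]$, and fix $A$. If $\mathcal E(A)>\rho k$, the claimed bound is again $\Omega(T)$, so assume $\mathcal E(A)\le\rho k$.

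Let $\nu=(u,v)$ be the narrowest range that contains all levels of $A$. Then $v/u\le4/\sigma$, so for every action $a$,
$$\kappa_1\frac\rho u\Lambda^2k\,M(a)=\kappa_1\frac vu\Lambda^2k\,P_\tau(a,\nu)\le\frac\beta{16}P_\tau(a,\nu).$$
Average Lemma A.2 over the options $(a,\nu)$ with $a\sim A$, and add Lemma 5.1. The terms with $P_\tau$ cancel, and Lemma A.3 gives
$$\rho\,\mathtt{Reg}(A)\le O\Big(\frac{\Lambda^2T}k+\frac{T\mathcal E(A)^2}{\rho k^2}+\Lambda N\beta+\frac{\Lambda T}\beta+\sqrt{T\Lambda}\Big).$$
Substituting $k=\Theta(\sigma\beta/\Lambda^2)$ and $N=O(K\Lambda^2)$, and using $\sqrt T\le\rho\Gamma$, completes the proof. ∎

## B Deferred proofs of Section 6

In both proofs we draw the adversary at random and bound the average regret, so some fixed adversary achieves the bound. Let $\mathcal F_t$ be generated by all the player's coins and her observations up to round $t$. Her total consumption, including the round in which she exceeds the budget, is at most $B+1$.

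*Proof of Theorem 6.1.* Let $\varepsilon\in(0,1/2]$, to be chosen later, and let $S=\lfloor\mathcal E/(4\rho\varepsilon)\rfloor$.

*The instance.* Besides the null action, there is one steady action with reward $1/2$ and consumption $2\rho$. The other $K-2$ actions are *risky*. Each has a list of $S+1$ independent uniform signs, drawn before the game. In round $t$, a risky action $a$ has a current sign $s_t(a)$, initially the first in its list, and a number $m_t(a)$, initially $0$. Its consumption is an independent Bernoulli variable and its reward is determined by the history:
$$c_t(a)=2\rho\big(1+\varepsilon s_t(a)\big),\qquad R_t(a)=\frac12\Big(1-\frac{\varepsilon^2}8\Big)\big(1+\varepsilon m_t(a)\big).$$
The state of $a$ changes only when $a$ is played. If it then consumes $C$, we let $m=m_t(a)$ and $\bar c=2\rho(1+\varepsilon m)$, and replace $m$ by
$$m'=m+2\rho\varepsilon(1-m^2)\frac{C-\bar c}{\bar c(1-\bar c)}.\tag{12}$$
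If $|m'|>1/2$, we say that an *exit* occurs. At each of its first $S$ exits, the action moves to its next sign and $m$ is reset to $0$. At exit $S+1$ the action becomes *spent*: it keeps its sign forever, and $m$ continues to follow (12) without resets.

Equation (12) is Bayes' rule for the mean of the sign, because $C$ is binary and its covariance with the sign is $2\rho\varepsilon(1-m^2)$. Rewards and exits are functions of the observed consumptions, so they reveal nothing further. By induction, $m_t(a)=\mathbb E[s_t(a)\mid\mathcal F_{t-1}]$.

For every fixed choice of signs, this is an adaptive adversary. Each expected consumption changes at most $S$ times, by at most $4\rho\varepsilon$ each time. So every action, and hence every distribution, has drift at most $\mathcal E$. The adversary is stationary with both parameters $\frac{1-\varepsilon}{1+\varepsilon}\ge\frac13$, so it lies in $\mathcal C(\mathcal E)$.

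*The player's reward.* Given $\mathcal F_{t-1}$, the mean of $R_t(A_t)-C_t(A_t)/(4\rho)$ is zero if $A_t$ is null or steady. If $A_t$ is risky, the mean is $-\frac{\varepsilon^2}{16}(1+\varepsilon m_t(A_t))\le-\varepsilon^2/32$. Let $n$ be the expected number of plays of risky actions. Then
$$\mathbb E[\mathtt{REW}]\le\frac T4+\frac1{4\rho}-\frac{\varepsilon^2n}{32}.\tag{13}$$

*Some action is rarely spent.* Let $a$ be the risky action with the fewest expected plays. It has at most $n/(K-2)\le3n/K$ of them. Since $\bar c\in[\rho,3\rho]$ and $\rho\le1/4$, we have $\bar c(1-\bar c)\ge3\rho/4$. So in a round where $a$ is played,
$$\mathbb E[m'^2-m^2\mid\mathcal F_{t-1}]=\frac{4\rho^2\varepsilon^2(1-m^2)^2}{\bar c(1-\bar c)}\le6\rho\varepsilon^2.$$
Define a potential equal to $m_t(a)^2+\frac14(\text{number of exits})$ while $a$ is not spent, and to $(S+1)/4$ afterwards. At an exit, the term $m'^2>1/4$ is replaced by $1/4$. So each play of $a$ raises the potential by at most $6\rho\varepsilon^2$ in expectation. Using $S+1\ge\mathcal E/(4\rho\varepsilon)$,
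$$\mathbb P[a\text{ is ever spent}]\le\frac4{S+1}\cdot6\rho\varepsilon^2\cdot\frac{3n}K\le\frac{288\rho^2\varepsilon^3n}{K\mathcal E}.\tag{14}$$

*The benchmark.* Since $c_t(a)\ge\rho$, the throttle is $\theta_t(a)=\frac{1-\varepsilon s_t(a)}{2(1-\varepsilon^2)}$. With $m=m_t(a)$,
$$\mathbb E[\theta_t(a)r_t(a)\mid\mathcal F_{t-1}]=\frac14\Big(1-\frac{\varepsilon^2}8\Big)\frac{1-\varepsilon^2m^2}{1-\varepsilon^2}\ge\frac14\Big(1-\frac{\varepsilon^2}8\Big)\big(1+\varepsilon^2(1-m^2)\big).$$
While $a$ is not spent, $1-m^2\ge3/4$. So if the probability in (14) is at most $1/2$, then
$$\mathbb E[\mathtt{THR}(a)]\ge\frac T4\Big(1-\frac{\varepsilon^2}8\Big)\Big(1+\frac{3\varepsilon^2}8\Big)\ge\frac T4+\frac{\varepsilon^2T}{20},$$
and (13) gives $\mathbb E[\mathtt{Reg}(a)]\ge\varepsilon^2T/20-1/\rho$.

*Choosing $\varepsilon$.* For part (i), we use $n\le T$. Then (14) is at most $1/2$ for
$$\varepsilon=\min\Big\{\frac12,\Big(\frac{K\mathcal E}{576\rho^2T}\Big)^{1/3}\Big\}.$$
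For part (ii), the steady action has $\mathtt{THR}=T/4$. The assumption and (13) give $\varepsilon^2n/32\le\Gamma+1/(4\rho)$, so $n\le40\Gamma/\varepsilon^2$. Then (14) is at most $1/2$ for
$$\varepsilon=\min\Big\{\frac12,\frac{K\mathcal E}{23040\rho^2\Gamma}\Big\}.$$
Substituting these values proves both parts. ∎

*Proof of Theorem 6.2.* Let $k=\log_2(8/\varepsilon)$, so that $k\ge1$ and $k\varepsilon\le1$. Split the rounds into batches of length $n=\lceil1/(4k\rho\varepsilon^2)\rceil$, the last possibly shorter. Independently and with equal probability, each batch is *cheap*, with $c_t=\rho$, or *expensive*, with $c_t=(1+\varepsilon)\rho$. The drift is at most $\rho\varepsilon T/n\le4k\rho^2\varepsilon^3T$.

Let $\lambda=1/(\rho(1+3\varepsilon/4))$, $\phi_t=1-\lambda c_t$, and $\Delta=\varepsilon/(4+3\varepsilon)$. Then $\phi_t=3\Delta$ in cheap batches and $\phi_t=-\Delta$ in expensive ones. Since $\theta_tc_t=\rho$, we have $\theta_t=\lambda\rho+\theta_t\phi_t$, so
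$$\mathbb E[\mathtt{THR}(a)]=\lambda B+T\Delta+\frac{T\Delta}2\cdot\frac\varepsilon{1+\varepsilon}.\tag{15}$$

Let $\hat\phi_t=\mathbb E[\phi_t\mid\mathcal F_{t-1}]$. The conditional mean of $R_t(A_t)-\lambda C_t(A_t)$ is at most $\hat\phi_t^+=\hat\phi_t+(-\hat\phi_t)^+$, and $\mathbb E[\hat\phi_t]=\Delta$. Hence
$$\mathbb E[\mathtt{REW}]\le\lambda(B+1)+T\Delta+\sum_{t=1}^T\mathbb E[(-\hat\phi_t)^+].\tag{16}$$

Let $Y$ be the likelihood ratio of expensive to cheap, computed from the consumptions in the current batch before round $t$. Let $\mathbb E_0$ be the expectation given that this batch is cheap. We have $\hat\phi_t=\Delta(3-Y)/(1+Y)$, and the law of these consumptions has density $(1+Y)/2$ with respect to the cheap law. So
$$\mathbb E[(-\hat\phi_t)^+]=\frac\Delta2\,\mathbb E_0[(Y-3)^+].$$
Under $\mathbb E_0$, $Y$ is a product of at most $n-1$ independent factors $1+x$, with $\mathbb E_0x=0$, $|x|\le\varepsilon$, and $\mathbb E_0x^2=\rho\varepsilon^2/(1-\rho)\le\frac43\rho\varepsilon^2$. Since $(1+x)^k\le e^{kx}\le1+kx+k^2x^2$, we get $\mathbb E_0Y^k\le e^{k/3}$. Therefore
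$$\mathbb E_0[(Y-3)^+]\le3\,\mathbb E_0[(Y/3)^k]\le3\cdot2^{-k}=3\varepsilon/8.$$
Subtracting (16) from (15),
$$\mathbb E[\mathtt{Reg}(a)]\ge\frac{T\Delta\varepsilon}2\Big(\frac1{1+\varepsilon}-\frac38\Big)-\lambda\ge\frac{\varepsilon^2T}{20}-\frac1\rho.$$
The last claim follows by taking $\varepsilon$ to be a small enough constant times $(\mathcal E/(\rho^2T\log T))^{1/3}$. ∎

## C Deferred proofs of Section 7

*Proof of Theorem 7.1.* The proof of Lemma A.1 uses only two facts about the feedback: $q_t(a)\ge\rho/(2NT)$, and given the past, $O_t(a)$ has mean $q_t(a)$ and is independent of $Z_t$. So Lemma 5.1 holds for Algorithm 2 with $(u,v)=(\rho,1)$ and $M(A)=1$. Lemma A.3 holds unchanged.

By the guarantee of Hedge, every action $a$ satisfies
$$\sum_{t\le\tau}w_t(a)G_t(a)\le\sum_{t\le\tau}\sum_{a'}p_t(a')w_t(a')G_t(a')+O(\sqrt{T\Lambda}).$$
Both $w_t(a)(g_t(a)-G_t(a))$ and $\sum_{a'}p_t(a')w_t(a')G_t(a')-G_t(A_t)$ are martingale differences bounded by $2$. Apply the Azuma–Hoeffding inequality with a union bound over actions and prefixes. With probability at least $1-\delta/2$, every $a$ satisfies
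$$\sum_{t\le\tau}\big(w_t(a)g_t(a)-G_t(A_t)\big)\le O(\sqrt{T\Lambda}).$$
Combine this with Lemmas 5.1 and A.3. For every $A$ and every $k\in\{1,2,4,\dots\}$ with $\mathcal E(A)/\rho\le k\le T$,
$$\mathtt{Reg}(A)\le O\Big(\frac{\Lambda^2}\rho\Big(\frac Tk+k\Big)+\frac{T\mathcal E(A)^2}{\rho^2k^2}\Big).$$

Let $x=\max\{\sqrt T,(T\mathcal E(A)^2/\rho)^{1/3}\}$, so that the claimed bound is $O(\Lambda^2x/\rho)$. If $x>\rho T/2$, it is trivial. Otherwise, let $k\le T$ be the power of two in $[x,2x)$. Then $T\mathcal E(A)^2/(\rho k)^2\le x/\rho\le T$, which also shows that $\mathcal E(A)\le\rho k$. Since $T/k+k\le3x$, the theorem follows. ∎
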